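# The Breakdown Point of Plug-in Robust Multivariate Linear Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** A multivariate Gaussian linear model can be fitted robustly by minimizing the sum of the Mahalanobis norms of the residuals. When the noise covariance is unknown, a recent proposal estimates it from the median covariation matrix of preliminary residuals. Each minimization in this procedure has a 50% breakdown point. We show that their composition never has. Outliers placed at only two points can carry the fit exactly onto one of them, however far away it lies. We determine the breakdown point up to absolute constants for every covariance matrix, and its exact asymptotic value for a large class of spectra. With $q$ uncorrelated responses of equal variance, it is equivalent to $2/\sqrt q$. We also give a closed-form covariance estimate that restores the 50% breakdown point and yields the same limit law as a known covariance.

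## 1 Introduction

We study the linear model
$$Y=\beta^*X+\epsilon,\qquad X\in\mathbb R^p,\quad Y\in\mathbb R^q,\quad q\ge2,$$
where the noise is independent of $X$ and has law $P_0=\mathcal N(0,\Sigma)$, with $\Sigma$ positive definite. We write $|y|$ for the Euclidean norm and $\|y\|_{A^{-1}}=|A^{-1/2}y|$.

**Robust estimation.** Godichon-Baggioni, Robin and Sansonnet (2024), hereafter GRS, estimate $\beta^*$ by minimizing
$$\sum_{i=1}^n\|Y_i-\beta X_i\|_{A^{-1}},\tag{1}$$
with $A=I_q$ (robust OLS) or $A=\Sigma$ (robust WLS). By their Theorem 1 and the comment following it, both population minimizers withstand the contamination of any fraction $f<1/2$ of the noise.

**Plug-in estimation.** For unknown $\Sigma$, Section 7 of GRS proceeds in three steps.

1. Fit robust OLS and form the residuals $r_i$.
2. Compute their median covariation matrix (MCM), which is the geometric median of the matrices $r_ir_i^T$, and convert it into a covariance estimate $\widehat\Sigma$.
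3. Minimize (1) with $A=\widehat\Sigma$.

Being a geometric median, the MCM also stays bounded for every $f<1/2$.

**Objective.** We ask what fraction of outliers the final regression coefficients can withstand. Let $\lambda_1\ge\dots\ge\lambda_q$ be the eigenvalues of $\Sigma$, and put
$$\tau=\sum_{j\ge2}\lambda_j,\qquad \sigma=\Big(\sum_{j\ge2}\lambda_j^2\Big)^{1/2},\qquad \kappa(\Sigma)=\frac{\sigma}{\operatorname{tr}\Sigma}\Big(1+\log\frac{\operatorname{tr}\Sigma}{\tau}\Big).$$
In any model with an intercept, we prove that this fraction is below $1/2$ and of order $\kappa(\Sigma)$. It is small when the responses are numerous. It is also small when they share one dominant factor, a situation in which weighting is especially attractive. Our second objective is to remove this defect by changing only the second step.

**Some related works.** The 50% breakdown point of the geometric median is classical (Kemperman, 1987; Lopuhaä and Rousseeuw, 1991). Geometric medians in an estimated metric appear in Chakraborty, Chaudhuri and Oja (1998) and Hettmansperger and Randles (2002). Magyar and Tyler (2011) established their efficiency advantage.

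The MCM is due to Kraus and Panaretos (2012). Cardot and Godichon-Baggioni (2017) record its 50% breakdown point, in the sense of boundedness. Godichon-Baggioni and Robin (2022) derive a covariance estimate from it, and Guillot et al. (2026) give a streaming version. To our knowledge, no breakdown result is available for the three-step estimator.

It is well known that scatter estimates can also fail by becoming singular, notably under contamination concentrated near a subspace (Tyler, 2014; Dümbgen and Tyler, 2005). We borrow this idea. It does not settle our question, because the outliers that distort the metric also hold the final fit in place. Overcoming them accounts for the factor 2 in $2/\sqrt q$.

**Outline.** Section 2 sets the framework. Section 3 determines the breakdown point, Section 4 gives the modified estimator, and Section 5 compares the methods. Proofs are gathered in Section 6.

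## 2 Framework for plug-in robust regression

In a Euclidean space, let $S(y)=y/|y|$ and $S(0)=0$. For matrices we use the Frobenius norm. A median of a finite measure $\nu$ is a minimizer of $u\mapsto\int(|y-u|-|y|)\,d\nu(y)$. We use three standard facts about measures not carried by a line (Kemperman, 1987).

- **(M1)** The median is unique, and it equals $u$ if and only if $|\int S(y-u)\,d\nu|\le\nu(\{u\})$.
- **(M2)** The median is continuous under weak convergence.
- **(M3)** If $\nu=P+\omega Q$, with probability measures $P,Q$ and $\omega<1$, the median has norm at most $2\int|y|\,dP/(1-\omega)$. Indeed, the criterion is at least $(1-\omega)|u|-2\int|y|\,dP$.

We assume that $\mathbb E[XX^T]$ is finite and positive definite, and that $v^TX=1$ almost surely for some vector $v$. This covers models with an intercept and the discriminant analysis design of GRS. As in GRS, the noise remains independent of $X$, and its law ranges over
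$$\mathcal L_f=\{(1-f)P_0+fQ:\ Q\text{ a probability measure on }\mathbb R^q\}.$$

Let $\mu_A(P)$ be the median of $P$ for the norm $\|\cdot\|_{A^{-1}}$. Conditioning on $X$ shows that the population version of (1) has the unique minimizer $\beta^*+\mu_A(P)v^T$. The three steps therefore read
$$m(P)=\mu_{I_q}(P),\qquad V(P)=\text{median of }(y-m(P))(y-m(P))^T\text{ under }P,$$
$$\mu(P)=\mu_{\Psi(V(P))}(P),\qquad \beta(P)=\beta^*+\mu(P)v^T.$$
Here $\Psi(V)$ is a positive definite matrix such that $\mathcal N(0,\Psi(V))$ has MCM $V$. This is the equation that GRS solve by Monte Carlo. A solution exists for every $V\succ0$ (Lemma 4). Our results hold for any choice of solution, and also for $\Psi(V)=V$.

Define the maximal bias and the breakdown point by
$$B(f)=\sup\{\|\beta(P)-\beta^*\|_F:\ P\in\mathcal L_f,\ V(P)\succ0\},\qquad f^*=\inf\{f:B(f)=\infty\}.$$
A singular MCM is thus not counted as a breakdown. The estimator must be well defined and arbitrarily wrong.

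We may rotate and rescale the responses. We take $\Sigma=\operatorname{diag}(\lambda_1,\dots,\lambda_q)$, write $e_1$ for the first basis vector, and set $\epsilon'=(\epsilon_2,\dots,\epsilon_q)^T$.

## 3 Breakdown of the plug-in estimator

### 3.1 Contamination at two points

Call $f<1/2$ a *capture level* if, for every $R$, there is a law $Q$ carried by two points $y_1,y_2$ with $|y_2|>R$ such that $P=(1-f)P_0+fQ$ satisfies
$$V(P)\succ0\qquad\text{and}\qquad\mu(P)=y_2.$$
Every capture level is at least $f^*$.

**Theorem 1.** *For every $q\ge2$ and every $\Sigma$, all $f<1/2$ close enough to $1/2$ are capture levels. In particular $f^*<1/2$. Moreover, $f<1/2$ is a capture level whenever*
$$\frac f{1-f}>2\,\Big\|\mathbb E\Big[\frac{\epsilon'\epsilon'^T}{|\epsilon'|^2}\Big]\Big\|_F .$$

For $\Sigma=I_q+uu^T$, this gives $f^*\le2/(2+\sqrt{q-1})$. The bound is below 32% for $q=20$ and below 17% for $q=100$.

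*Remark.* The two points lie on a line through $m(P)$. The nearer one brings the MCM close to a matrix of rank one. In the resulting metric, the clean data offer almost no resistance to a move along that line. The position on the line is then decided between the two groups of outliers, and the heavier group wins.

The same phenomenon occurs in samples.

**Corollary 1.** *Let $p=1$, $X=1$, and let $f$ be one of the levels given by Theorem 1. Almost surely, for all large $n$, the following holds for every $R$. One can add at most $nf/(1-f)$ observations, located at two points $y_1,y_2$ with $|y_2|>R$, so that the empirical MCM is positive definite and the plug-in estimate equals $y_2$.*

### 3.2 Order of the breakdown point

**Theorem 2.** *There are absolute constants $c,C>0$ such that, for every $q\ge2$ and every $\Sigma$,*
$$c\,\kappa(\Sigma)\le f^*\le C\,\kappa(\Sigma).$$

*Remark.* For responses with equal variances and common correlation $\varrho\in[0,1)$, the order is
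$$\frac{1-\varrho}{\sqrt q}\Big(1+\log\frac1{1-\varrho}\Big).$$
So $f^*$ can be arbitrarily small even with two responses.

### 3.3 Exact asymptotic value

Let $U\sim\mathcal N(0,1)$. For $\theta\ge0$, define $\zeta_\theta\ge0$, $D_\theta$ and $w_\theta$ by
$$D_\theta=\sqrt{(\theta U^2-\zeta_\theta)^2+2\theta U^2+1},\qquad \mathbb E\Big[\frac{\theta U^2-\zeta_\theta}{D_\theta}\Big]=0,\qquad w_\theta=\mathbb E\Big[\frac1{D_\theta}\Big].$$
The middle expectation is strictly decreasing in $\zeta_\theta$, so the root is unique, and $w_0=1$. Put also $a_\theta=\mathbb E[(1+\theta U^2)^{-1/2}]$.

**Theorem 3.** *Consider a sequence of models with $\sigma/\tau\to0$, $\lambda_1/\tau\to\theta<\infty$ and $q\lambda_q/\tau\to\rho$. Then*
$$w_\theta\le\liminf\frac\tau\sigma f^*\le\limsup\frac\tau\sigma f^*\le2w_\theta .$$
*If in addition $a_\theta\sqrt\rho\ge1/2$, then*
$$f^*\sim2w_\theta\,\frac\sigma\tau .$$

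Under the last condition, two-point contamination is asymptotically the cheapest way to break the estimator. By Jensen's inequality, the condition holds if the smallest eigenvalue of $\Sigma$ is at least a quarter of the average eigenvalue.

*Remark.* For $\Sigma=I_q$ we obtain $f^*\sim2/\sqrt q$. GRS simulate $\Sigma=I_q+uu^T$ with $u$ standard Gaussian. There $\theta=\rho=1$ and $f^*\sim2w_1/\sqrt q$, where numerically $2w_1\approx1.29$.

## 4 A plug-in estimator with a 50% breakdown point

Keep the first and third steps. Let $r=y-m(P)$, let $s$ be the smallest median of $|r|^2$ under $P$, and set
$$J=\frac{\int rr^T\exp(-|r|^2/2s)\,dP}{\int\exp(-|r|^2/2s)\,dP}.$$
Define $(\Sigma^\sharp)^{-1}$ as the matrix $J^{-1}-I_q/s$, with every eigenvalue below $1/(3s)$ raised to $1/(3s)$. Let $\beta^\sharp(P)=\beta^*+\mu_{\Sigma^\sharp}(P)v^T$, and let $\widehat\beta_n^\sharp$ be its empirical version.

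Exponential weighting with a consistency correction is a known device (Windham, 1995; Ruiz-Gazen, 1996). Raymaekers and Rousseeuw (2019) obtain high-breakdown scatter matrices by tuning radial weights on quantiles of Euclidean distances. We combine these two ideas.

**Theorem 4.** *For every $q\ge2$ and every $\Sigma$, the functional $\beta^\sharp$ has breakdown point $1/2$, and $\Sigma^\sharp(P_0)=\Sigma$. Let $\widehat\beta_{n,\Sigma}$ minimize (1) with $A=\Sigma$. For an uncontaminated i.i.d. sample, $\sqrt n(\widehat\beta^\sharp_n-\widehat\beta_{n,\Sigma})\to0$ in probability. Stacking the rows,*
$$\sqrt n(\widehat\beta_n^\sharp-\beta^*)\xrightarrow{\ \mathcal L\ }\mathcal N\Big(0,\ \frac{2q}{(q-1)^2}\frac{\Gamma(\frac q2)^2}{\Gamma(\frac{q-1}2)^2}\ \Sigma\otimes\mathbb E[XX^T]^{-1}\Big).$$

This is the limit law obtained by GRS for known $\Sigma$.

## 5 Complexity and comparison with existing methods

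Given the residuals, computing $\Sigma^\sharp$ takes one scalar median, two weighted sums and one diagonalization. The cost is $O(nq^2+q^3)$, and no Monte Carlo step is needed.

| Matrix $A$ in (1) | Requires $\Sigma$ | Breakdown point |
|---|---|---|
| $I_q$ (GRS) | No | $1/2$ |
| $\Sigma$ (GRS) | Yes | $1/2$ |
| Rebuilt from the MCM (GRS) | No | of order $\kappa(\Sigma)$ (Theorems 1–3) |
| $\Sigma^\sharp$ | No | $1/2$ (Theorem 4) |

MM-estimators also combine high breakdown and high efficiency, and they resist outlying covariates as well (Kudraszow and Maronna, 2011). They require nonconvex optimization, whereas $\widehat\beta_n^\sharp$ requires two convex problems.

Our results concern exact, unpenalized minimizers, rather than the stochastic gradient iterates that approximate them. Some condition on the design is necessary. If $\mathbb E X=0$, Jensen's inequality shows that $\beta^*$ minimizes the population criterion for every law in $\mathcal L_f$ and every $A$. Finally, when $a_\theta\sqrt\rho<1/2$, Theorem 3 determines the constant only within a factor 2.

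## 6 Proofs

We put $\omega=f/(1-f)$ and replace $P$ by $P_0+\omega Q$, which changes no median. Lemmas 3–5 are proved independently in Section 6.6.

### 6.1 Proof of Theorem 1

The construction rests on a deterministic lemma.

**Lemma 1.** *Let $P$ be an atomless or finitely supported probability measure, not carried by an affine hyperplane. Let $e$ be a unit vector, suppose that $P(m+\mathbb Re)=0$, and write $r=y-m$. Let $0<b_1<b_2$ with $b_1+b_2<1$. Assume that*

*(a) $\int S(r)\,dP=-(b_1+b_2)e$;*

*(b) $\Phi(\zeta):=\|\int S(rr^T-\zeta ee^T)\,dP+b_2ee^T\|_F\le b_1$ for some $\zeta>0$;*

*(c) $\sup_{x\perp e}|\int\operatorname{sign}(x^Tr)\,dP|<b_2-b_1$.*

*Then for every large $L$ there is $\zeta$ such that $\nu_\zeta=P+b_1\delta_{m+\sqrt\zeta e}+b_2\delta_{m+Le}$ satisfies $V(\nu_\zeta)\succ0$ and $\mu(\nu_\zeta)=m+Le$.*

*Proof.* The function $\Phi$ is continuous and tends to $1-b_2>b_1$ at infinity. Let $\zeta_*>0$ be the largest point at which $\Phi\le b_1$. Fix $L>\sqrt{\zeta_*}$ and take $\zeta\in[\zeta_*,L^2)$.

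**The first two steps.** By (a) and (M1), $m(\nu_\zeta)=m$. By (M1) again, $V_\zeta:=V(\nu_\zeta)$ equals $\zeta ee^T$ if and only if $\Phi(\zeta)\le b_1$, that is, if and only if $\zeta=\zeta_*$.

Let $\zeta\downarrow\zeta_*$. By (M2), $V_\zeta\to\zeta_*ee^T$. The image of $\nu_\zeta$ under $y\mapsto rr^T$ has finitely many atoms other than $\zeta ee^T$. They are fixed and differ from $\zeta_*ee^T$. Hence $V_\zeta$ is eventually not an atom.

Lemma 3 now gives $V_\zeta\succ0$, with eigenvalues $\delta_1\ge\dots\ge\delta_q$ such that $\delta_2/\delta_q$ stays bounded. Also $\delta_1\to\zeta_*$ and $\delta_2\to0$.

**The third step.** By Lemma 4, along a subsequence $T_\zeta=\sqrt{\delta_2}\,\Psi(V_\zeta)^{-1/2}$ converges to a symmetric matrix $T$ with kernel $\mathbb Re$. By bounded convergence,
$$\int S(T_\zeta(r-Le))\,dP\longrightarrow\int S(Tr)\,dP .$$
For $G\sim\mathcal N(0,I_q)$ we have $S(u)=\sqrt{\pi/2}\ \mathbb E[G\operatorname{sign}(G^Tu)]$. Since $TG\perp e$, testing against unit vectors shows that the norm of the limit is at most the supremum in (c). Thus, for some $\zeta$ close to $\zeta_*$,
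$$\Big|\int S(T_\zeta(r-Le))\,dP\Big|+b_1<b_2 .$$
By (M1), the image of $\nu_\zeta$ under $T_\zeta$ has median $T_\zeta(m+Le)$. ∎

**Application to the Gaussian law.** By symmetry, $\mathbb E S(\epsilon-te_1)=-\phi(t)e_1$, where $\phi$ increases continuously and strictly from $0$ to $1$ on $[0,\infty)$. Choose $t$ with $\phi(t)=\omega$, and put $r=\epsilon-te_1$ and
$$D^2=\|rr^T-\zeta e_1e_1^T\|_F^2=(r_1^2-\zeta)^2+2r_1^2|\epsilon'|^2+|\epsilon'|^4 .\tag{2}$$
The matrix $\mathbb E S(rr^T-\zeta e_1e_1^T)$ is diagonal. Its first entry and the norm of its remaining block are
$$g(\zeta)=\mathbb E\Big[\frac{r_1^2-\zeta}D\Big],\qquad b(\zeta)=\Big\|\mathbb E\Big[\frac{\epsilon'\epsilon'^T}D\Big]\Big\|_F .$$
The function $g$ decreases continuously from $g(0)>0$ to $-1$. Define $K(\omega)=\sup\{b(\zeta):-\omega\le g(\zeta)\le0\}$. We claim that
$$2K(\omega)<\omega<1\quad\Longrightarrow\quad f\text{ is a capture level}.\tag{3}$$
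Take $b_1\in(K(\omega),\omega/2)$, $b_2=\omega-b_1$, and $\zeta$ with $g(\zeta)=-b_2$. Then $\Phi(\zeta)=b(\zeta)<b_1$, and the supremum in (c) is zero. Lemma 1 applies with $m=te_1$ and $e=e_1$, which proves (3).

By (2), $D\ge|\epsilon'||r|$, so $K(\omega)\le\mathbb E[|\epsilon'|/|r|]$. This tends to $0$ as $\omega\to1$, since then $t\to\infty$. The first assertion follows. The second follows from $D\ge|\epsilon'|^2$. ∎

### 6.2 Proof of Corollary 1

We may take $\beta^*=0$. Keep $t,b_1,b_2,\zeta$ as above. Let $P_n$ be the empirical measure, $b_{i,n}=\lfloor nb_i\rfloor/n$ and $k=n(b_{1,n}+b_{2,n})$.

Almost surely, $P_n\to P_0$ weakly, no observation lies on the first axis, and $P_n$ is not carried by a hyperplane for $n>q$. By the intermediate value theorem there are $t_n\to t$ and unit vectors $e^{(n)}\to e_1$ such that
$$\int S(y-t_ne_1)\,dP_n=-\frac kn\,e^{(n)} .$$
This is condition (a). Condition (b) holds for large $n$, because it holds strictly in the limit. By the Glivenko–Cantelli theorem for half-spaces, the supremum in (c) is $o(1)+O(|e^{(n)}-e_1|)$.

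It remains to exclude observations on the line $t_ne_1+\mathbb Re^{(n)}$. Put $Z_i(u)=\sum_{j\ne i}S(\epsilon_j-ue_1)$. If $\epsilon_i$ lies on that line, then $|Z_i(t_n)|=k\pm1$ and $\epsilon_i\in t_ne_1+\mathbb RZ_i(t_n)$.

The function $|Z_i|^2$ is real analytic and tends to $(n-1)^2$ at $\pm\infty$. For $2\le k\le n-3$, it therefore takes the values $(k\pm1)^2$ finitely often. So $\epsilon_i$ would lie on one of finitely many lines determined by the other observations, which has probability zero. Lemma 1 applies to $P_n$. ∎

### 6.3 Proof of Theorem 2

Both lower bounds, here and in Theorem 3, rest on the following description of an arbitrary breakdown.

**Lemma 2.** *Let $f<1/2$ and $B(f)=\infty$. There exist $m\in\mathbb R^q$, a unit vector $e$, numbers $\zeta\ge0$ and $b\in[0,\omega]$, and a matrix $A\succeq0$ with $Ae=0$ and $\operatorname{tr}A\le2\omega$, with the following properties. Put*
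$$r=\epsilon-m,\quad \Pi=I_q-ee^T,\quad D=\|rr^T-\zeta ee^T\|_F,\quad N=\mathbb E[rr^T/D],\quad M=\Pi N\Pi+A,$$
*and let $T$ equal $M^{-1/2}$ on $e^\perp$, with $Te=0$. Then:*

*(i) $|m|\le2\mathbb E|\epsilon|/(1-\omega)$, $\ \zeta\le2\mathbb E|r|^2/(1-\omega)$, $\ |\mathbb ES(r)|\le\omega$ and $\|\mathbb ES(rr^T-\zeta ee^T)\|_F\le\omega$;*

*(ii) $\|\Pi N\Pi\|_F\le b$;*

*(iii) for every $\alpha\ge0$,*
$$b\le|\mathbb ES(Tr)-\alpha T\,\mathbb ES(r)|+(\omega-b)\max\{1,\alpha\|T\|_{\rm op}-1\}.$$

The matrix $N$ is finite. Its integrand is bounded if $\zeta=0$, and otherwise has singularities of order $1/|r\mp\sqrt\zeta e|$, which are integrable for $q\ge2$.

*Proof.* Take contaminations $Q_k$ whose three steps give $m_k$, $V_k\succ0$ and $\mu_k$, with $|\mu_k|\to\infty$. We pass to subsequences freely. Let $R_k$ be the image of $\omega Q_k$ under $y\mapsto y-m_k$, and let $r_k=\epsilon-m_k$. Attach $D_k,W_k,\Pi_k$ and $\delta_1\ge\dots\ge\delta_q$ to $V_k$ as in Lemma 3.

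**The limiting metric.** By (M3), $m_k$ and $V_k$ are bounded. Lemma 3 gives $W_k\delta_2\le2$ and $\inf_kW_k\delta_q>0$, so $\delta_2/\delta_q$ is bounded.

If $\delta_1/\delta_2$ were bounded, $\Psi(V_k)$ would have a bounded condition number by Lemma 4. Then (M3), applied after multiplication by $\Psi(V_k)^{-1/2}$, would bound $\mu_k$. Hence $\delta_1/\delta_2\to\infty$.

We may therefore assume that $m_k\to m$, $\Pi_k\to\Pi$ and $V_k\to\zeta ee^T$. Taking limits in (M3) and (M1) gives (i).

By Lemma 3, $A_k=\int\Pi_kyy^T\Pi_k/D_k(y)\,dR_k$ has trace at most $2\omega$. Let $A$ be its limit. Lemma 3 and bounded convergence give $W_k\Pi_kV_k\Pi_k\to M$, while $W_k\delta_1\to\infty$. By Lemma 4,
$$T_k:=(W_k\Psi(V_k))^{-1/2}\longrightarrow T .$$

**The outliers that distort the metric.** Let $E_k=\{y:D_k(y)\le\sqrt{\delta_1\delta_2}\}$ and $b=\lim R_k(E_k)$. Outside $E_k$, the matrix $\Pi_kV_k\Pi_k/D_k(y)$ tends uniformly to zero. Multiplying the median equation of $V_k$ by $\Pi_k$ on both sides gives
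$$\Pi N\Pi+\int_{E_k^c}\frac{\Pi_kyy^T\Pi_k}{D_k(y)}\,dR_k=-\int_{E_k}\Pi_kS(yy^T-V_k)\Pi_k\,dR_k+o(1).$$
Both matrices on the left are positive semidefinite, and the right side has norm at most $b+o(1)$. This proves (ii).

**These outliers resist the explosion.** On $E_k$, identity (6) of Lemma 3 gives $|y|^2=(1+o(1))\delta_1$ and, for large $k$, $|\Pi_ky|^2\le\delta_2$. Put $u_k=T_k(\mu_k-m_k)$. By Lemma 4, $W_k|T_ky|^2$ is bounded on $E_k$, whereas $W_k|u_k|^2\to\infty$. Hence, uniformly on $E_k$,
$$|T_ky|=o(|u_k|),\qquad T_kS(y)\to0.\tag{4}$$

Let $\xi_k(y)=S(y)$ for $y\neq0$. By (M1), we can choose $\xi_k(0)$ in the unit ball so that
$$\mathbb ES(r_k)+\int\xi_k\,dR_k=0.\tag{5}$$
Since $\mu_k$ does at least as well as $m_k$ in the third step,
$$\mathbb E\big[|T_kr_k-u_k|-|T_kr_k|\big]+\int\big(|T_ky-u_k|-|T_ky|\big)\,dR_k\le0 .$$
On $E_k$, the integrand is $(1+o(1))|u_k|$ by (4). For every $y$, convexity bounds it below by $-u_k^TS(T_k\xi_k(y))$. Dividing by $|u_k|$ yields
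$$b\le\Big|\mathbb ES(T_kr_k)+\int_{E_k^c}S(T_k\xi_k)\,dR_k\Big|+o(1).$$
Inside the norm, subtract $\alpha T_k$ times (5). The contribution of $E_k$ vanishes by (4). On $E_k^c$, the vectors $S(T_k\xi_k)$ and $T_k\xi_k$ point in the same direction, so
$$|S(T_k\xi_k)-\alpha T_k\xi_k|\le\max\{1,\alpha\|T_k\|_{\rm op}-1\}.$$
Letting $k\to\infty$ proves (iii). ∎

We will combine (ii) with Cauchy's interlacing theorem. If $N\succeq\Lambda\succeq0$, then $\|\Pi N\Pi\|_F^2$ is at least the sum of the squared eigenvalues of $\Lambda$, the largest one omitted.

Now normalize $\operatorname{tr}\Sigma=1$, so that $\kappa=\sigma(1+\log(1/\tau))\le1$. Below, $c$ and $C$ are absolute constants that may change from line to line, and $\tau_0$ is a small absolute constant.

**Upper bound.** By (3) and Theorem 1, it suffices to prove $K(\omega)\le C\kappa$ for all $\omega<1$. In (2), $D$ increases with each $\epsilon_j^2$, $j\ge2$. Chebyshev's association inequality gives $\mathbb E[\epsilon_j^2/D]\le\lambda_j\mathbb E[1/D]$, and hence
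$$b(\zeta)\le\sigma\,\mathbb E[1/D].$$
If $\tau>2\lambda_2$, concavity of the logarithm gives
$$\mathbb E|\epsilon'|^{-2}=\int_0^\infty\prod_{j\ge2}(1+2u\lambda_j)^{-1/2}du\le\int_0^\infty(1+2u\lambda_2)^{-\tau/(2\lambda_2)}du=\frac1{\tau-2\lambda_2}.$$
Since $D\ge|\epsilon'|^2$, $b(\zeta)\le1$ and $\lambda_2\le\sigma$, we always have $b(\zeta)\le3\sigma/\tau$. This settles the case $\tau\ge\tau_0$.

As $\tau\to0$, we have $g(1/4)=1-2\mathbb P(|r_1|<1/2)+o(1)$ uniformly in $t$. Moreover $\mathbb P(|r_1|<1/2)\le(2\pi\lambda_1)^{-1/2}$, and $\lambda_1\to1$. So for $\tau<\tau_0$, the condition $g(\zeta)\le0$ forces $\zeta\ge1/4$.

From $D\ge|r_1^2-\zeta|$ and $D^2=(|r|^2-\zeta)^2+2\zeta|\epsilon'|^2$, we then obtain
$$2D\ge\max\big\{\big||r_1|-\sqrt\zeta\big|,\ |\epsilon'|\big\}.$$
Inequality (7) of Section 6.6, applied conditionally on $\epsilon'$, yields $\mathbb E[1/D]\le C(1+\mathbb E\log_+|\epsilon'|^{-1})$. By Jensen's inequality, $\mathbb E(|\epsilon'|^2/\tau)^{-1/4}\le\mathbb E|U|^{-1/2}<\infty$. Therefore $\mathbb E[1/D]\le C(1+\log(1/\tau))$, as required.

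**Lower bound.** Suppose that $B(f)=\infty$. We may assume $\omega\le1/2$. Lemma 2 gives $|m|\le4$ and $\zeta\le68$, and Lemma 5(a) gives $|m|\le C\omega$.

For every $x$, the Cauchy–Schwarz inequality and the Gaussian fourth moment give
$$\big(\mathbb E(x^Tr)^2\big)^2\le x^TNx\ \mathbb E[(x^Tr)^2D]\le C\,x^TNx\ \mathbb E(x^Tr)^2 .$$
Thus $N\succeq c\Sigma$, and (ii) yields $\omega\ge c\sigma$. This suffices if $\tau\ge\tau_0$. We are also done if $\omega\ge\sqrt\tau$, because $\kappa\le C\sqrt\tau$.

Assume now that $\tau<\tau_0$ and $\omega<\sqrt\tau$. From $N\succeq c\lambda_1e_1e_1^T$ and (ii), we get $|\Pi e_1|^2\le C\omega$. Hence $\|ee^T-e_1e_1^T\|_F\le C\tau^{1/4}$, and
$$\frac1D\ge\chi:=\frac{\mathbf 1\{|\epsilon_1|\le10\}}{|\epsilon_1^2-\zeta|+C\tau^{1/4}}\ \mathbf 1\{|\epsilon'|\le\tau^{1/4}\}.$$
The weight $\chi$ is even in each coordinate. So $N\succeq\mathbb E[\epsilon\epsilon^T\chi]$, and the latter matrix is diagonal.

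Integrating over $\epsilon_1\in[\sqrt\zeta,\sqrt\zeta+1]$ shows that the first factor of $\chi$ has mean at least $cL$, where $L=\log(1/\tau)$. For $j\ge2$, the Cauchy–Schwarz and Markov inequalities give $\mathbb E[\epsilon_j^2\mathbf 1\{|\epsilon'|\le\tau^{1/4}\}]\ge\lambda_j/2$. Averaging with $N\succeq c\Sigma$, we find
$$N\succeq c\operatorname{diag}(\lambda_1,L\lambda_2,\dots,L\lambda_q).$$
As $L\lambda_2\le\lambda_1$, interlacing and (ii) give $\omega\ge cL\sigma$. Finally, $f\ge\omega/2$. ∎

### 6.4 Proof of Theorem 3

Normalize $\tau=1$. Then $\lambda_2\le\sigma\to0$, $\lambda_1\to\theta$, and $|\epsilon'|\to1$ in probability. Also $q\to\infty$, since $\sigma^2\ge1/(q-1)$. Write $U=\epsilon_1/\sqrt{\lambda_1}$ and $w=w_\theta$.

**Upper bound.** Fix $\eta>0$ and take $\omega=(2w+\eta)\sigma$ in Section 6.1. Then $t\to0$. The decreasing functions $g$ converge pointwise to the strictly decreasing function whose root defines $\zeta_\theta$. Any choice of $\zeta$ with $-\omega\le g(\zeta)\le0$ therefore tends to $\zeta_\theta$, and $D-D_\theta\to0$ in probability.

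The bound $\mathbb E|\epsilon'|^{-2}\le1/(1-2\lambda_2)$ shows that $|\epsilon'|^{-2}\to1$ in $L^1$. Since $1/D\le|\epsilon'|^{-2}$, we obtain $\mathbb E[1/D]\to w$. Hence $K(\omega)\le(w+o(1))\sigma$, and (3) applies.

**Identifying the limiting MCM.** Choose $f\sim f^*$ with $B(f)=\infty$, and take the objects of Lemma 2. Then $\omega\to0$, $\zeta$ is bounded, and $|m|=O(\omega)$ by Lemma 5(a). Along a subsequence, $\zeta\to\bar\zeta$ and $(e^Te_1)^2\to\gamma$. In probability,
$$|r|^2\to1+\theta U^2,\qquad(e^Tr)^2\to\gamma\theta U^2,\qquad D^2\to\bar D^2:=(1+\theta U^2)^2-2\bar\zeta\gamma\theta U^2+\bar\zeta^2\ge1.$$
By (i), the matrix $\mathbb ES(rr^T-\zeta ee^T)$ tends to zero. Evaluate its quadratic form at $\Pi e_1$ and at $e$. Bounded convergence gives
$$(1-\gamma)^2\theta\,\mathbb E[U^2/\bar D]=0,\qquad\mathbb E[(\gamma\theta U^2-\bar\zeta)/\bar D]=0.$$
So $\gamma\theta=\theta$, $\bar\zeta=\zeta_\theta$ and $\bar D=D_\theta$, whatever the subsequence. In particular $|\Pi r|^2\to1$ in probability. Since $|\Pi r|^2\le D$, we also have $\operatorname{tr}M\to w$.

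**The cost of distorting the metric.** Let $w'=\mathbb E[U^2/D_\theta]$ and $\Lambda=\operatorname{diag}(w'\lambda_1,w\lambda_2,\dots,w\lambda_q)$. The first entry is eventually the largest, because either $\theta>0$ or $w'=w=1$. By symmetry, $\mathbb E[rr^T/D_\theta]=\Lambda+w\,mm^T$.

Since $1/D_\theta\le1$, the Cauchy–Schwarz inequality gives, uniformly in $x$,
$$\mathbb E\big[(x^Tr)^2(1/D_\theta-1/D)_+\big]=o(1)\,\mathbb E(x^Tr)^2 .$$
Thus $N\succeq(1-\varepsilon)\Lambda$ for some $\varepsilon\to0$. By (ii) and interlacing,
$$\omega\ge b\ge(1-o(1))\,w\sigma .$$
This proves the first assertion. It remains to show that $\omega\ge(2-o(1))b$ when $a_\theta\sqrt\rho\ge1/2$.

**The metric in the other directions.** The matrix $\Delta=M-(1-\varepsilon)\Pi\Lambda\Pi$ is positive semidefinite. Since $\operatorname{tr}(\Pi\Lambda\Pi)\ge w$, we have $\operatorname{tr}\Delta\to0$. From $TMT=\Pi$ we deduce
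$$\|T\|_{\rm op}^2\le\frac{1+o(1)}{w\lambda_q}=O(q),\qquad\|T\Lambda T\|_{\rm op}\le1+o(1),$$
$$(1-\varepsilon)\operatorname{tr}(T\Lambda T)=q-1-\operatorname{tr}(T\Delta T)=q-o(q).$$
Moreover $w\Sigma-\Lambda=(w-w')\lambda_1e_1e_1^T$, and $\lambda_1|Te_1|^2=O(1)$. So $\tilde T=\sqrt{w/q}\ T$ satisfies
$$\|\tilde T\|_{\rm op}\le\frac{1+o(1)}{\sqrt\rho},\qquad\operatorname{tr}(\tilde T\Sigma\tilde T)\to1,\qquad\|\tilde T\Sigma\tilde T\|_{\rm op}\to0 .$$

**The factor 2.** Lemma 5(b), applied to $\tilde T\epsilon$, gives
$$\mathbb ES(Tr)=\mathbb ES(\tilde Tr)=-\tilde Tm+o(\omega).$$
Applied to $\epsilon$, it gives $\mathbb ES(r)=-\operatorname{diag}(h_j)\,m$, where $h_j\to a_\theta$ uniformly, except possibly for $j=1$ when $\theta>0$. In that case $h_1$ is bounded and $\tilde Te_1\to0$. In all cases,
$$\tilde T\,\mathbb ES(r)=-a_\theta\tilde Tm+o(\omega).$$
Choose $\alpha$ in (iii) so that $\alpha T=\tilde T/a_\theta$. The first term of (iii) is then $o(\omega)$, and $\alpha\|T\|_{\rm op}\le2+o(1)$. Hence $b\le\omega-b+o(\omega)$. ∎

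### 6.5 Proof of Theorem 4

**Breakdown point.** Fix $f<1/2$. The following bounds are uniform over $P\in\mathcal L_f$. By (M3), $m(P)$ is bounded. Each of the events $\{|r|^2\le s\}$ and $\{|r|^2\ge s\}$ has $P_0$-probability at least $1/2-f$. Hence $s$ lies in a compact interval $[s_-,s_+]\subset(0,\infty)$.

The denominator of $J$ is at most one, so
$$J\succeq(1-f)\int rr^T\exp(-|r|^2/2s_-)\,dP_0 .$$
The right side is bounded below by a positive multiple of $I_q$. The eigenvalues of $(\Sigma^\sharp)^{-1}$ are therefore bounded above, and they are at least $1/(3s_+)$. By (M3), $\mu_{\Sigma^\sharp}(P)$ is bounded.

For $f>1/2$, let $Q$ be $P_0$ translated by $Le_1$. Exchanging the roles of $P_0$ and $Q$ shows that $\mu_{\Sigma^\sharp}(P)-Le_1$ stays bounded as $L\to\infty$. So the breakdown point is exactly $1/2$.

**Value at the model.** Under $P_0$, we have $m=0$ and $J^{-1}=\Sigma^{-1}+I_q/s$. The median of $U^2$ exceeds $1/3$, so $3s>\lambda_1$. No eigenvalue is modified, and $\Sigma^\sharp=\Sigma$.

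**Asymptotic normality.** Let $T_n$ be random positive definite matrices converging in probability to a constant $T_0\succ0$. For a fixed $q\times p$ matrix $\Delta$, put
$$Z_n(\Delta)=\sum_i\big(|T_n(\epsilon_i-\Delta X_i/\sqrt n)|-|T_n\epsilon_i|\big).$$
We use the expansion
$$|y-h|-|y|=-h^TS(y)+\frac{|h|^2-(h^TS(y))^2}{2|y|}+O\Big(\frac{|h|^2}{|y|}\min\Big\{1,\frac{|h|}{|y|}\Big\}\Big).$$
Since $\mathbb E[|X|^2/|\epsilon|]<\infty$, the sum of the remainders is $o_P(1)$ by dominated convergence. For the same reason, the quadratic terms obey a uniform law of large numbers for $T$ near $T_0$.

The scores $TS(T\epsilon)X^T$ are centered for every $T$. Near $T_0$, they are Lipschitz in $T$ with constant $O(|X|)$. They form a Donsker class, so $T_n$ may be replaced by $T_0$ in the linear term (van der Vaart, 1998, Example 19.7 and Lemma 19.24). After vectorization,
$$Z_n(\Delta)=-\xi_n^T\Delta+\tfrac12\Delta^TH\Delta+o_P(1),$$
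where $H\succ0$ and the normalized score $\xi_n$ are those associated with $T_0$. For convex processes, such an expansion with $\xi_n=O_P(1)$ implies that the minimizers equal $H^{-1}\xi_n+o_P(1)$ (Hjort and Pollard, 1993).

Taking $T_n=I_q$ shows that the first step is consistent. The empirical law of its residuals thus converges weakly to $P_0$ in probability, and the empirical versions of $s$, $J$ and $\Sigma^\sharp$ are consistent. Taking $T_n=(\Sigma_n^\sharp)^{-1/2}$, and then $T_n=\Sigma^{-1/2}$, proves the asymptotic equivalence.

For $T_0=\Sigma^{-1/2}$, the score has covariance $\Omega=q^{-1}\Sigma^{-1}\otimes\mathbb E[XX^T]$, and $H=(q-1)\,\mathbb E[1/\chi_q]\,\Omega$. Since $\mathbb E[1/\chi_q]=\Gamma(\frac{q-1}2)/(\sqrt2\,\Gamma(\frac q2))$, the stated limit follows. ∎

### 6.6 Three useful lemmas

**Lemma 3.** *Let $\nu$ be a finite measure on $\mathbb R^q$, not carried by a proper subspace. Suppose that a median $V$ of its image under $y\mapsto yy^T$ is not an atom of that image. Then $V\succ0$. Let $\delta_1\ge\dots\ge\delta_q$ be its eigenvalues and $\Pi$ the projection onto the orthogonal complement of a leading eigenvector. Put $D(y)=\|yy^T-V\|_F$ and $W=\int d\nu/D$. Then*
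$$D(y)^2=(|y|^2-\delta_1)^2+2y^T(\delta_1I_q-V)y+\sum_{j\ge2}\delta_j^2,\tag{6}$$
$$|\Pi y|^2\le2D(y),\qquad W\delta_2\le\nu(\mathbb R^q),\qquad WV=\int\frac{yy^T}{D}\,d\nu\succeq\int\frac{yy^T}{|y|^2+\|V\|_F}\,d\nu .$$

*Proof.* The median equation gives $\int((x^Ty)^2-x^TVx)/D\,d\nu=0$. This forces $x^TVx>0$ for $x\ne0$. Expanding the square gives (6), hence $D\ge\delta_2$ and the bound on $W$. Next, $D\ge\|\Pi(yy^T-V)\Pi\|_{\rm op}\ge|\Pi y|^2-\delta_2$. The last assertion follows from the median equation and the triangle inequality. ∎

We also use an elementary bound. If a real variable $Z$ has density at most $d$, direct integration gives, for $z>0$,
$$\mathbb E[1/\max\{|Z|,z\}]\le1+2d\,(1+\log_+(1/z)).\tag{7}$$

**Lemma 4.** *Fix $q\ge2$. Every $V\succ0$ is the MCM of some $\mathcal N(0,A)$ with $A\succ0$. Any such $A$ shares an orthonormal eigenbasis with $V$. Let $\delta_1\ge\dots\ge\delta_q$ and $\ell_1,\dots,\ell_q$ be the corresponding eigenvalues of $V$ and $A$. Then $|\log(\ell_j/\delta_j)|$ is bounded by a constant depending only on $q$. Moreover, $\ell_j/\delta_j\to1$ for $j\ge2$ as $\delta_2/\delta_1\to0$.*

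*Proof.* Start from $A=\operatorname{diag}(\ell)$, and let $y_j=\sqrt{\ell_j}U_j$ with independent standard Gaussian $U_j$. By symmetry, uniqueness and Lemma 3, the MCM is diagonal and positive definite, and
$$\ell_j\,\mathbb E[U_j^2/D]=\delta_j\,\mathbb E[1/D].$$
Consider any sequence of such pairs, scaled so that $\max_j\ell_j=1$. By (M3), we may assume that $\ell\to\bar\ell$ and $\delta\to\bar\delta$. If $\bar\delta_2>0$, then $\delta_2\le D\le C(1+\sum U_j^2)$, and the ratios $\ell_j/\delta_j$ stay away from $0$ and $\infty$.

Suppose that $\bar\delta_2=0$, as happens when $\delta_2/\delta_1\to0$. The limit of $D$ is almost surely positive. Bounded convergence in $\mathbb E[(y_j^2-\delta_j)/D]=0$ gives $\bar\ell_j=0$ for $j\ge2$. Hence $\bar\ell_1=1$, and the equation for $j=1$ shows that $\bar\delta_1$ is the median of $U_1^2$.

By (6), $D^2=(|y|^2-\delta_1)^2+z^2$, where
$$z^2=\sum_{j\ge2}\big(2(\delta_1-\delta_j)y_j^2+\delta_j^2\big).$$
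With $\eta=\max_{j\ge2}(\ell_j+\delta_j^2)\to0$, we have $|\log(z^2/\eta)|\le C\big(1+\sum_{j\ge2}\big|\log|U_j|\big|\big)$. Let $d_0>0$ be the density of $U_1^2$ at $\bar\delta_1$. Integration near this point gives, almost surely,
$$\mathbb E[1/D\mid U_2,\dots,U_q]\sim2d_0\log(1/z)\sim d_0\log(1/\eta).$$
Since $D\ge\max\{\sqrt{\delta_1}\,\big||y_1|-\sqrt{\delta_1}\big|,\,z\}$, inequality (7) bounds the left side by $C\log(1/\eta)\big(1+\sum_{j\ge2}\big|\log|U_j|\big|\big)$. By dominated convergence, $\mathbb E[1/D]$ and $\mathbb E[U_j^2/D]$, $j\ge2$, are all equivalent to $d_0\log(1/\eta)$. This proves both claims on the ratios.

Finally, $x\mapsto x-\log\delta(\exp x)$, taken coordinatewise without reordering, is bounded and is continuous by (M2). Given a target $\delta^\circ\in(0,\infty)^q$, Brouwer's theorem gives a fixed point of $x\mapsto\log\delta^\circ+x-\log\delta(\exp x)$. This proves existence. ∎

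**Lemma 5.** *Let $Z\sim\mathcal N(0,\operatorname{diag}(\gamma_j))$ with $\gamma_1\ge\dots\ge\gamma_q\ge0$ and $\gamma_2>0$. Then $\mathbb ES(Z-m)=-\operatorname{diag}(h_j)\,m$, where*
$$h_j=\sqrt{\frac2\pi}\int_0^\infty\frac{\varphi(t)}{1+t^2\gamma_j}\,dt,\qquad\varphi(t)=\mathbb E\exp(-t^2|Z-m|^2/2).$$

*(a) If $\mathbb E|Z-m|^2\le R$, then $|m|\le C_R|\mathbb ES(Z-m)|$, with $C_R$ depending only on $R$.*

*(b) If $\gamma_1\to\theta$, $\gamma_2\to0$, $\sum_{j\ge2}\gamma_j\to1$ and $|m|\to0$, then $h_j\to a_\theta$ uniformly in $j\ge2$. Also $0\le h_1\le h_2$, and $h_1\to a_0=1$ if $\theta=0$.*

*Proof.* Write $1/|y|=\sqrt{2/\pi}\int_0^\infty\exp(-t^2|y|^2/2)\,dt$. Gaussian integration by parts gives
$$\mathbb E\big[(Z_j-m_j)\exp(-t^2|Z-m|^2/2)\big]=-\frac{m_j\varphi(t)}{1+t^2\gamma_j},$$
and the formula follows from Fubini's theorem.

For (a), Jensen's inequality gives $\varphi(t)\ge\exp(-t^2R/2)$, and $\gamma_j\le R$. So the $h_j$ are bounded below in terms of $R$.

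For (b), we have $\varphi(t)\to\mathbb E\exp(-t^2(1+\theta U^2)/2)$. Once $\gamma_2\le1/4$ and $\sum_{j\ge2}\gamma_j\ge1/2$, we also have $\varphi(t)\le\prod_{j\ge2}(1+t^2\gamma_j)^{-1/2}\le(1+t^2/4)^{-1}$. Dominated convergence concludes the proof. ∎
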